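\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{deff}{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hrg}{\mathsf{HRG}}

\begin{document}
\title{Leaf Contraction\\with Its Application to Molecular Hypergraph Grammar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A molecular hypergraph grammar~(MHG) is a graph grammar learned from example molecules.
Kajino's correctness theorem states that (i)~the learned grammar generates every example, and (ii)~everything it generates is a molecular hypergraph.
The original proof imports~(i) from earlier work and obtains~(ii) from a five-way case analysis of the production rules.
This paper derives both claims from one construction, with no such analysis and no imported result.
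Our idea is to count a non-terminal as an atom.
Contracting a leaf of the tree decomposition then leaves a valid hypergraph and does not disturb the other rules.
Repeating this step yields a derivation of the example in which each rule is seen to preserve validity once, and a rule that does so once does so always.
\end{abstract}

\section{Introduction}
A generative model of molecules must respect the valences of atoms.
\citet{kajino2019} enforces them with a hyperedge replacement grammar~(HRG) in which hyperedges stand for atoms and nodes for bonds.
The rules are read off from \emph{irredundant} tree decompositions of the training molecules.
The main theorem of that paper~(its Theorem~2) places the resulting language between the training set and the set of all molecular hypergraphs.

A proof has two tasks.
First, it must reassemble each training molecule from its rules; for this, Kajino refers to \citet{aguinaga2016}.
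Second, it must show that every bond still joins exactly two atoms when rules from different molecules are combined.
For this, Kajino computes the degree of an arbitrary node in the rule of an arbitrary tree node.
The computation distinguishes five situations, according to whether the node occurs elsewhere in the tree, whether it is shared with the parent, and whether one of its atoms is present.
Two more lemmata carry the conclusion from rules to derivations.

We observe that, apart from the trivial one-node tree, only a \emph{leaf} ever needs to be examined.
If the atoms at a leaf are merged into one non-terminal and handed to the parent, the remaining rules stay exactly as they were.
Irredundancy says that each bond leaving the leaf has just one of its atoms there, so the merged hypergraph is valid again.
Thus the induction that reassembles a molecule also certifies its rules, and the second task becomes a by-product of the first.

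Sections~\ref{sec:pre}--\ref{sec:infer} set up and state the theorem.
The entire proof is Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}
A hypergraph $H=(V,E)$ has finitely many labeled nodes and labeled hyperedges.
Each hyperedge $e$ is attached to a list of $|e|$ distinct nodes, and we write $v\in e$ if $v$ is on that list.
Different hyperedges may have the same list, as the two atoms of $\mathrm{H}_2$ do.
The degree $\deg_H(v)$ counts the hyperedges containing $v$.
Isomorphic hypergraphs are identified.

\begin{deff}
A \emph{tree decomposition} of $H=(V,E)$ is a rooted tree $T$ in which each tree node $t$ has a \emph{bag} $V_t\subseteq V$ and \emph{holds} a set $E_t\subseteq E$, such that:
\begin{enumerate}
\item Each hyperedge is held by exactly one tree node, whose bag contains all of its nodes.
\item For each $v\in V$, the tree nodes whose bags contain $v$ form a non-empty subtree~$T_v$.
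\end{enumerate}
\end{deff}

\begin{deff}
An \emph{HRG} consists of terminal labels, non-terminal labels $A$ with ranks $|A|\geq 0$, a starting non-terminal $S$ of rank $0$, and rules $p=(A,R)$, where $R$ is a hypergraph with a list of $|A|$ distinct \emph{external} nodes.
\end{deff}

A hyperedge $e$ labeled $A$ has $|A|$ nodes.
To apply $(A,R)$ to it, we delete $e$, add a fresh copy of $R$, and identify the $i$-th external node with the $i$-th node of $e$, which keeps its label~\citep{drewes1997}.
We write $H'\Rightarrow H$ for such a step.
We also write $S$ for the hypergraph with no nodes and one hyperedge labeled $S$.
The \emph{language} of the grammar consists of the hypergraphs that are derivable from $S$ and have no non-terminals.

\section{Molecular Hypergraph}
Fix a set $L^{(V)}$ of bond labels for nodes, a set $L^{(E)}$ of atom labels serving as terminals, and a positive integer $c(a)$ for each $a\in L^{(E)}$.
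We let non-terminals act as atoms by setting $c(A):=|A|$.

\begin{deff}\label{def:valid}
A hypergraph is \emph{valid} if it satisfies the following:
\begin{enumerate}
\item (Regularity) Every node has degree two.
\item (Cardinality) Every hyperedge with label $a$, terminal or not, has $c(a)$ nodes.
\end{enumerate}
A \emph{molecular hypergraph} is a valid hypergraph without non-terminals.
The set of them is denoted by $\cH(L^{(V)},L^{(E)},c)$.
\end{deff}

In particular, the starting hypergraph $S$ is valid.

\section{MHG Inference Algorithm}\label{sec:infer}
This section recalls how rules are extracted and which decompositions are used, and then states the theorem.

\subsection{Rule Extraction}\label{sec:extract}
The extraction is that of \citet{aguinaga2016}.
For a tree node $t$ with parent $s$, let $x_t$ be a new hyperedge that lists $V_t\cap V_s$ in some order and carries a non-terminal label $A_t$ of that rank.
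For the root, let $x_t$ be empty and $A_t=S$.
The rule of $t$ is
\begin{align}\label{eq:rule}
p_t=(A_t,R_t),\qquad
R_t=\bigl(V_t,\ E_t\cup\{x_u \mid u\text{ is a child of }t\}\bigr),
\end{align}
and its external nodes are those listed by $x_t$.
We allow any choice of the orders and labels; for instance, $A_t$ may record only the rank, or the bond labels as well.
Note that Eq.~\eqref{eq:rule} also makes sense when $H$ already contains non-terminals.

\subsection{Kajino's Algorithm}
The algorithm takes a finite set $\hat{\cH}$ of molecular hypergraphs, chooses an irredundant tree decomposition of each, and collects all the rules~\eqref{eq:rule}.
Let $\cL_{\hrg}(\hat{\cH})$ denote the language of this grammar.

\medskip\noindent
\textbf{Irredundant Tree Decomposition.}
Irredundancy lets a bond appear only in the bags needed to connect its two atoms.

\begin{deff}\label{def:irr}
A tree decomposition of a valid hypergraph is \emph{irredundant} if, for every node $v$, the subtree $T_v$ is the path between the holders of the two hyperedges containing~$v$.
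The path is a single tree node if the holders coincide.
\end{deff}

This is the form of the hypothesis used in the original proof.
Appendix~\ref{sec:irr} relates it to the printed definition and confirms that Kajino's implementation satisfies it.

\medskip\noindent
\textbf{Theoretical Result.}
The following holds for every choice of irredundant decompositions and of their roots.
We prove it in Appendix~\ref{sec:proofs}.

\begin{thm}[\citealp{kajino2019}]\label{thm:main}
Every finite $\hat{\cH}\subseteq\cH(L^{(V)},L^{(E)},c)$ satisfies
\begin{align*}
\hat{\cH}\subseteq\cL_{\hrg}(\hat{\cH})\subseteq\cH(L^{(V)},L^{(E)},c).
\end{align*}
\end{thm}

\section{Related Work}
The link between hyperedge replacement and tree-like decompositions is classical~\citep{lautemann1988,drewes1997}.
Two ways of learning a grammar from graphs are relevant here.

One reads the rules off a tree decomposition.
\citet{aguinaga2016} do so for general graphs and recover the input by replaying the rules from the root.
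\citet{kajino2019} adds irredundancy and gives the only earlier proof of Theorem~\ref{thm:main} that we know.
The bookkeeping in our Lemma~\ref{lem:once} is essentially that of Kajino's Lemmata~5 and~6.
What we remove is the case analysis of Kajino's Lemma~4, along with the separate appeal to \citeauthor{aguinaga2016}\ for the first inclusion.

The other defines the rules by successively contracting parts of a molecule.
\citet{kraev2019} replace atoms, branches, and cliques by non-terminals; \citet{guo2022} learn which subgraphs to contract; and \citet{huang2026} contract the cells of a combinatorial complex.
These papers justify validity by construction, the latter two on the ground that the rules come from real molecules.
The device of contraction and this intuition are therefore not ours.
Their arguments, however, concern their own grammars, and rules extracted from a tree decomposition of a real molecule can produce invalid output~(Appendix~\ref{sec:irr}).
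Our contribution is to use the fact that leaf contraction preserves both irredundancy and the remaining rules, which turns that intuition into a proof of Theorem~\ref{thm:main}.

\section{Conclusion}
We have proved both inclusions of the MHG theorem by contracting one leaf at a time.
The proof never computes a degree in the rule of a tree node that still has children.
It uses irredundancy for a single fact: a bond shared by a leaf and its parent has exactly one of its two atoms at the leaf.

\appendix

\section{Proofs}\label{sec:proofs}
Theorem~\ref{thm:main} follows from two lemmata.
Lemma~\ref{lem:contract} supplies one good application of each rule, and Lemma~\ref{lem:once} shows that one is enough.

\begin{lemma}\label{lem:contract}
Let $T$ be an irredundant tree decomposition of a valid hypergraph $H$.
Then the rules $p_t$ $(t\in T)$, applied once each in a suitable order, derive $H$ from $S$ through valid hypergraphs only.
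\end{lemma}

\begin{lemma}\label{lem:once}
If some application of a rule turns a valid hypergraph into a valid one, then every application of that rule to a valid hypergraph does.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:contract}, every member of $\hat{\cH}$ is generated, and every rule of the grammar occurs in a step between two valid hypergraphs.
By Lemma~\ref{lem:once}, every rule therefore preserves validity.
Since $S$ is valid, so is everything derived from it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
We use induction on the number of tree nodes.
If there is only one, its rule is $(S,H)$, and $S\Rightarrow H$ is the required derivation.

Otherwise, take a childless tree node $t$ with parent $s$, so that $R_t=(V_t,E_t)$.
A node $v\in V_t\setminus V_s$ lies in no other bag, because $T_v$ is connected, and hence in no hyperedge outside $E_t$.
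Form $H'$ from $H$ by deleting $V_t\setminus V_s$ and $E_t$ and adding $x_t$.
Then $H'\Rightarrow H$ by the rule $p_t$.
Deleting $t$ from $T$ and letting $s$ hold $x_t$ gives a tree decomposition $T'$ of $H'$.
Its rules are exactly the $p_u$ with $u\neq t$: in Eq.~\eqref{eq:rule} for $R_s$, the hyperedge $x_t$ merely moves from the second set of the union to the first.

Let $v\in x_t$.
The path $T_v$ contains both $s$ and the leaf $t$, so it has two distinct ends, one of which is $t$.
Thus exactly one of the two hyperedges containing $v$ belongs to $E_t$.
In $H'$ it is replaced by $x_t$, whose holder $s$ is the new end of the shortened path $T'_v=T_v-t$.
Every other node of $H'$ keeps its two hyperedges and its path, and $|x_t|=c(A_t)$.
Hence $H'$ is valid and $T'$ is irredundant.
Apply the induction hypothesis to them and append the step $H'\Rightarrow H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:once}]
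Let the rule be $(A,R)$, with external nodes $u_1,\dots,u_{|A|}$.
Applying it to a hyperedge $e$ adds $\deg_R(u_i)-1$ to the degree of the $i$-th node of $e$.
The other old nodes and the surviving hyperedges are unaffected.
The new nodes have the same degrees as in $R$, and the new hyperedges have the same labels and cardinalities as in $R$.
All these data depend on the rule alone.
The given application shows that the increments are zero and that the new nodes and hyperedges obey Def.~\ref{def:valid}, so the same is true in every application.
\end{proof}

\section{Remarks on Irredundancy}\label{sec:irr}
This section is not used in the proof.
It confirms that Def.~\ref{def:irr} places no additional restriction on Kajino's theorem.

\medskip\noindent
\textbf{The Printed Definition.}
Definition~5 of \citet{kajino2019} asks that a tree node of $T_v$ hold a hyperedge if and only if it is a leaf of $T_v$.
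As the beginning of the proof of Kajino's Lemma~4 shows, this means a hyperedge \emph{containing $v$}.
There are only two of those, so $T_v$ is either one tree node holding both or a path with one at each end.
This is Def.~\ref{def:irr}.

The words ``containing $v$'' cannot be dropped.
Take the ring with hyperedges $(1,2)$, $(2,3)$, and $(3,1)$.
Decompose it as a star in which every bag is $\{1,2,3\}$, the central root holds nothing, and each of three leaves holds one hyperedge.
For each leaf $t$, let $x_t=(1,2,3)$, always with the same label.
The unqualified condition holds.
Yet applying the root's rule, and then the rule for $(1,2)$ three times, produces the degrees $3,3,0$.

\medskip\noindent
\textbf{Implementation.}
Any tree decomposition of a valid hypergraph becomes irredundant once each node $v$ is removed from the bags off the path in Def.~\ref{def:irr}.
Kajino's two-stage procedure needs no such pruning.
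Its first stage splits the hypergraph at separating nodes, and each bag remains the union of the hyperedges held there.
So $T_v$ consists only of the one or two holders of the hyperedges containing $v$, and it is the path between them.
The second stage repeatedly moves a hyperedge $e$ from its holder to a new neighboring tree node whose bag is $e$.
For each $v\in e$, this extends $T_v$ by one step to the new holder, so Def.~\ref{def:irr} continues to hold.

\end{document}
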